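# THE ALGEBRAIC DEGREE OF LOCALLY ADAPTIVE REGRESSION SPLINE PATHS

Claude

*Autonomous unpublished manuscript*

Rosset and Zhu [*Ann. Statist.* **35** (2007) 1012–1030] proposed to compute the exact regularization path of locally adaptive regression splines, of any order $k$, by following linear pieces. We show that this fails for $k\ge3$, and we determine how far from linear the path can be. For every design with $n\ge k+2$ points and almost every response, the path is curved as soon as the first knot appears. Our main result concerns fits with $h\ge1$ knots and at least $2k-2$ observations inside each polynomial piece. For almost all designs and responses, each knot and each fitted value of such a fit has algebraic degree exactly $N=(3k-5)^h$ over the data and tuning parameter, with Galois group $S_N$. Such fits occur on open sets of data for every $h\le n/(2k-2)-1$. Unless $(k,h)=(3,1)$, no finite sequence of arithmetic operations, radicals and solutions of univariate equations of degree less than $N$ computes them. Finally, for every design with $n\ge k+2$ and almost every response, a piecewise linear path with objective error $\varepsilon$ needs order $\varepsilon^{-1/2}$ pieces, as many as a piecewise constant one.

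*AMS 2020 subject classifications.* Primary 62G08; secondary 62J07, 62R01, 12F10.

*Key words and phrases.* Algebraic degree, free-knot splines, Galois group, solution paths, total variation.

**1. Introduction.** A piecewise linear solution path lets us solve a regularized problem exactly, for all values of the tuning parameter, with finitely many linear systems. It is therefore useful to know which estimators have such paths, and what exact computation requires when they do not.

We study this question for the locally adaptive regression splines of Mammen and van de Geer [14]. The problem is specified by:

- An order $k\ge3$. We write $d=k-1$ and let $P$ be the space of polynomials of degree at most $d$.
- A design $0<x_1<\dots<x_n<1$ with $n\ge k+2$, and a response $\mathbf y\in\mathbb R^n$.
- The functions $f=q+\int\psi_t\,d\mu(t)$, where $q\in P$, $\psi_t(x)=(x-t)_+^d/d!$ and $\mu$ is a finite signed measure on $(0,1)$. The total variation of $f^{(k-1)}$ is $\|\mu\|$.

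For $\lambda>0$, the estimator $\hat f_\lambda$ minimizes

$$F_\lambda(f)=\frac12\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|\mu\|.\tag{1}$$

For orders one and two the knots can be placed at design points [14]. The problem is then a LASSO, whose path is piecewise linear [6]. For higher orders, a common choice is to restrict the knots to design points, which changes the estimator [18]. Rosset and Zhu [17, Section 4.1] keep the knots free. Their Algorithm 2 is presented as exact for every $k$. It moves the coefficients linearly and finds each new knot by solving equations of degree at most $2k-4$. The approach is developed for more general feature spaces in [16].

Earlier lower bounds for exact path following count the linear pieces, of which there can be exponentially many [8, 13]. Our concern is the complexity of a single piece. The closest analytic work is that of Duval and Peyré [5], who show in sparse deconvolution that nondegenerate spike locations vary smoothly with the tuning parameter. Section 2 uses the same implicit function argument. The use of Galois groups to rule out exact optimization algorithms goes back to Bajaj [2], and Duff [4] develops it into a general complexity measure. Algebraic degrees are known for generic semidefinite programs [15] and for many nearest point problems [3]. In particular, $3d-2$ is the Euclidean distance degree of a rational normal curve of degree $d$ under a generic metric [3]. The metrics arising from (1) are highly structured, and structure can reduce both the degree and the Galois group [3, 4]. We know of no earlier determination of either for (1).

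We address three questions.

1. Is the path piecewise linear? For every design and almost every response it is not, and Algorithm 2 of [17] cannot take a first step of positive length (Section 2).

2. Can an exact algorithm be recovered by allowing curved pieces, or equations of moderate degree? For almost all data, a fit with $h$ separated knots has degree $(3k-5)^h$ and full symmetric Galois group. For fixed $k$, an exact algebraic algorithm must therefore, in the worst case, solve a single equation of degree exponential in $n$ (Section 3). This is our main result.

3. Do linear pieces help when an objective error $\varepsilon$ is allowed? For almost every response they save at most a constant factor over constant pieces. Letting the knots move reduces the number of pieces from order $\varepsilon^{-1/2}$ to $O(\varepsilon^{-1/4})$ (Section 4).

**2. The first piece of the path.** Let $W\subset\mathbb R^n$ be the orthogonal complement of the vectors $q(\mathbf x)$, $q\in P$, and let $\phi(t)$ be the projection of $\psi_t(\mathbf x)$ onto $W$. The curve $\phi$ has a Lipschitz derivative, is polynomial between design points, and vanishes outside $(x_1,x_n)$.

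Consider a function $\hat f$ with measure $\hat\mu$ and residual vector $\mathbf r$, and put $c(t)=\langle\mathbf r,\phi(t)\rangle$. By the subgradient conditions, $\hat f$ minimizes (1) if and only if

$$\mathbf r\in W,\qquad |c|\le\lambda,\qquad \int c\,d\hat\mu=\lambda\|\hat\mu\|.\tag{2}$$

In that case, expanding the square gives, for every $f$,

$$F_\lambda(f)-F_\lambda(\hat f)=\frac12\|f(\mathbf x)-\hat f(\mathbf x)\|^2+\lambda\|\mu\|-\int c\,d\mu.\tag{3}$$

Put $g(t)=\langle\mathbf y,\phi(t)\rangle$, $G(t)=\|\phi(t)\|^2$ and $\lambda_0=\max|g|$. For $\lambda\ge\lambda_0$ the least squares polynomial is optimal.

LEMMA 1. *For every design and almost every $\mathbf y$, the function $|g|$ has a unique maximizer $t_0$. It is not a design point, and $\phi'(t_0)$, $g''(t_0)$ and $G'(t_0)$ are nonzero.*

PROOF. The divided differences on $x_i,\dots,x_{i+k}$, $1\le i\le n-k$, form a basis of $W$. Their inner products with $\phi(t)$ are positive multiples of the B-splines $B_i(t)$ of order $k$. Thus $g\not\equiv0$ for almost every $\mathbf y$. On $[x_1,x_2]$, $g$ is a multiple of $(t-x_1)^d$ and has no nonzero critical value. The same holds at the right end, so all maximizers lie in $(x_2,x_{n-1})$.

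At every $t$ in this interval, two consecutive B-splines $B_i,B_{i+1}$ are positive. We apply the Schoenberg–Whitney theorem, in its Hermite form [12], to this pair. It says that, on the interval where both are positive, the values of $(B_i,B_{i+1})$ at two distinct points are linearly independent, as are its value and derivative at one point. Hence $\phi'(t)\ne0$, and $\phi(t')\ne\pm\phi(t)$ for $t'\ne t$.

The convex function $\mathbf y\mapsto\max|g|$ is differentiable almost everywhere, and each maximizer $t$ supplies the subgradient $\operatorname{sgn}(g(t))\phi(t)$. This gives uniqueness.

On each design interval in $(x_2,x_{n-1})$, the real polynomial curve $\phi$ is nonconstant, so $G$ is nonconstant. The design points and zeros of $G'$ in $(x_2,x_{n-1})$ thus form a finite set. At each of its points, $g'(t)=0$ confines $\mathbf y$ to a hyperplane.

Finally, over each open design interval in $(x_2,x_{n-1})$, the set $\{(t,\mathbf y):g'(t)=0\}$ is a smooth manifold of dimension $n$. Its projection to $\mathbf y$ is singular exactly where $g''(t)=0$. Sard's theorem completes the proof. $\square$

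PROPOSITION 2. *Let $\mathbf y$ be as in Lemma 1. On some interval $(\lambda_1,\lambda_0)$ the minimizer is unique and has one knot $t(\lambda)$, which is strictly monotone. No subarc of the path of fitted values over this interval is straight. For no $\lambda<\lambda_0$ is there a minimizer whose only knot is $t_0$.*

PROOF. Assume $g(t_0)>0$, changing the sign of $\mathbf y$ if necessary. Take $\mu=\beta\delta_t$ and fit the polynomial part by least squares. Then $c(\tau)=g(\tau)-\beta\langle\phi(t),\phi(\tau)\rangle$, and the conditions $c(t)=\lambda$, $c'(t)=0$ read

$$g(t)-\beta G(t)=\lambda,\qquad g'(t)-\tfrac12\beta G'(t)=0.\tag{4}$$

Their Jacobian in $(\beta,t)$ is nonsingular at $(0,t_0)$. They therefore have an analytic solution near $\lambda_0$, with

$$\beta'(\lambda_0)=-\frac1{G(t_0)},\qquad t'(\lambda_0)=-\frac{G'(t_0)}{2G(t_0)g''(t_0)}\ne0.$$

As $\lambda\uparrow\lambda_0$, we have $\beta>0$, and $c\to g$ uniformly and in $C^2$ near $t_0$. So for some $\kappa>0$ and $\lambda_1<\lambda_0$,

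$$\lambda-|c(\tau)|\ge\kappa(\tau-t(\lambda))^2\qquad(0\le\tau\le1,\ \lambda_1<\lambda<\lambda_0).\tag{5}$$

Optimality follows from (2), and uniqueness from (3).

The projection of the fitted vector onto $W$ is $\beta(\lambda)\phi(t(\lambda))$. It is analytic and vanishes at $\lambda_0$. If a subarc were straight, this curve would lie on a line through the origin, making $\phi'(t_0)$ a nonzero multiple of $\phi(t_0)$. This contradicts $g'(t_0)=0\ne g(t_0)$.

For the last claim, the second equation of (4) fails at $t=t_0$ for every $\beta\ne0$. $\square$

For example, take $k=3$ and, on a rescaled axis, $\mathbf x=(0,1,2,3,4)$ and $\mathbf y=(-1,0,0,0,0)$. In terms of cardinal quadratic B-splines, $g=B_1$ and $G=(4B_1^2+6B_1B_2+4B_2^2)/35$. The first knot appears at $t_0=3/2$ when $\lambda_0=3/4$, with velocity $t'(\lambda_0)=11/46$.

The update in [17] holds the knot fixed and preserves the first equation of (4), but not the second. The bound $|c|\le\lambda$ is then violated immediately next to the knot.

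**3. Exact solutions.**

3.1. *Main results.* Call a spline $q+\sum_{j=1}^h\beta_j\psi_{t_j}$, with $t_1<\dots<t_h$ and all $\beta_j\ne0$, *$h$-separated* if each of the $h+1$ open intervals cut out by its knots contains at least $2k-2$ design points. Put

$$D=3k-5=3d-2,\qquad N=D^h.$$

A point is *generic* over a countable field if its coordinates are algebraically independent over that field. Almost every real point is generic.

THEOREM 3. *Let $k\ge3$ and $h\ge1$.*

(a) *Fix $\lambda>0$ and let $(\mathbf x,\mathbf y)$ be generic over $\mathbb Q(\lambda)$. Let $\xi$ be any knot or fitted value of an $h$-separated minimizer. Then $\xi$ has degree exactly $N$ over $K=\mathbb Q(\mathbf x,\mathbf y,\lambda)$, and its minimal polynomial has Galois group $S_N$. All knots and coefficients of the minimizer belong to $K(\xi)$.*

(b) *Let $(\mathbf x,\mathbf y)$ be generic over $\mathbb Q$, and suppose that $\hat f_\lambda$ is an $h$-separated minimizer for each $\lambda$ in an open interval. Let $\xi(\lambda)$ be its $j$th knot or its $i$th fitted value. Every nonzero $Q\in\mathbb C[\lambda,T]$ with $Q(\lambda,\xi(\lambda))=0$ on that interval has degree at least $N$ in $T$.*

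(c) *If $n\ge(2k-2)(h+1)$, there is a nonempty open set of $(\mathbf x,\mathbf y,\lambda)$ on which the minimizer is unique and $h$-separated.*

COROLLARY 4. *In the setting of Theorem 3(a), suppose $(k,h)\ne(3,1)$. Then $\xi$ lies in no field obtained from $K$ by finitely many steps, each adjoining a radical or roots of a polynomial of degree less than $N$.*

We first bound the number of complex stationary points by $N$. We then attain the bound, and find the Galois group, by giving the first and last polynomial pieces vanishing weight. Problem (1) has no weights, but suitable complex designs imitate them.

3.2. *The stationarity equations.* Let $v_t(x)=(x-t)^d/d!$, and let dots denote derivatives in $t$. The pieces of an $h$-separated minimizer are

$$q_j=q_0+\sum_{l\le j}\beta_lv_{t_l},\qquad 0\le j\le h.$$

Let $I_j$ index the design points in piece $j$, assigning a point at a knot to the left. Let $s_j=\operatorname{sgn}\beta_j$ and $s_0=s_{h+1}=0$. We call $(I_j,s_j)_j$ the *pattern* of the fit. Define $H_j:P\to P^*$ and $e_j,b_j\in P^*$ by

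$$\begin{gathered}(H_jq)(p)=\sum_{i\in I_j}q(x_i)p(x_i),\qquad e_j(p)=(s_j-s_{j+1})p^{(d)},\\ b_j(p)=\sum_{i\in I_j}y_ip(x_i)-\lambda e_j(p).\end{gathered}\tag{6}$$

Up to a constant, the objective is $\sum_j[\frac12(H_jq_j)(q_j)-b_j(q_j)]$. Write $\rho_j=b_j-H_jq_j$ and $w_j=\rho_j+\dots+\rho_h$. Since $\psi_t(x_i)$ is continuously differentiable in $t$ and $\beta_j\ne0$, differentiation in $q_0,\beta_j,t_j$ gives

$$w_0=0,\qquad w_j(v_{t_j})=w_j(\dot v_{t_j})=0\quad(1\le j\le h).\tag{7}$$

We now regard (7) as a system of $k+2h$ polynomial equations in $k+2h$ complex unknowns. We allow arbitrary complex $b=(b_j)$ and arbitrary *Hankel forms* $H=(H_j)$. A Hankel form is $(q,p)\mapsto m(qp)$, where $m$ is a linear functional on polynomials of degree at most $2d$. Its coordinates are the moments $m_r=m(x^r)$.

A solution of a square system is *regular* if its Jacobian is nonsingular. We use two standard facts about a system depending polynomially on $b$. The largest number of regular solutions is attained on a nonempty Zariski open set of $b$. The permutations of these solutions obtained by moving $b$ around loops in that set form the *monodromy group*, which equals their Galois group over $\mathbb C(b)$ [11].

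Let $Z\subset P\times P^*$ be the closure of

$$Z^\circ=\{(\beta v_t,w):\beta\ne0,\ t\in\mathbb C,\ w(v_t)=w(\dot v_t)=0\}.$$

It is an irreducible cone of dimension $k$, in which $Z^\circ$ is open. Put $Y=P\times Z^h$. For $z=(q_0,(u_j,w_j)_{j=1}^h)$, set $q_j=q_0+u_1+\dots+u_j$ and $w_0=w_{h+1}=0$, and define the linear map

$$\Lambda z=(H_jq_j+w_j-w_{j+1})_{j=0}^h.$$

The solutions of (7) with all $\beta_j\ne0$ correspond bijectively to the points of $P\times(Z^\circ)^h$ with $\Lambda z=b$.

LEMMA 5. *System (7) has at most $N$ regular solutions. If, for a given $H$, it has $N$ for some $b$, then for generic $b$ these make up all of $Y\cap\Lambda^{-1}(b)$, and there is a constant $C$ such that*

$$\|z\|\le C\|\Lambda z\|\qquad(z\in Y).\tag{8}$$

PROOF. Identify $w\in P^*$ with the polynomial $\tau\mapsto w(v_\tau)$. On $Z^\circ$ this polynomial is $(\tau-t)^2\pi(\tau)$, where $\pi$ has $d-1$ free coefficients. Intersect $Z$ with $k$ generic affine hyperplanes. The intersection consists of $\deg Z$ points, all in $Z^\circ$.

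For fixed $t$, we obtain $k$ affine equations in the $k-1$ unknowns $(\beta,\pi)$. Their augmented determinant is a nonzero polynomial in $t$ of degree at most $d+2(d-1)=D$. Each root gives at most one point, because the intersection is finite. Hence $\deg Z\le D$ and $\deg Y\le N$.

We use Bézout's inequality: the degrees of the irreducible components of an intersection of projective varieties sum to at most the product of their degrees [7, Example 8.4.2]. It shows that $Y\cap\Lambda^{-1}(b)$ has at most $N$ isolated points.

The pairs consisting of $b$ and a solution form a connected manifold, parametrized by $(q_0,\beta,t,w)$, on which no $\beta_j$ vanishes identically. Its projection to $b$ is a local isomorphism at a regular solution. Any finite collection of regular solutions therefore survives a small generic change of $b$, after which all $\beta_j$ are nonzero. This proves the bound.

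If there are $N$ isolated points, Bézout's inequality leaves no other point in the intersection of the projective closures. In particular there is none at infinity, so $Y\cap\ker\Lambda=\{0\}$. Compactness of the unit sphere in the closed cone $Y$ gives (8). $\square$

Call $H$ *full* if (7) has $N$ regular solutions for some $b$ and its monodromy group is $S_N$.

LEMMA 6. *Suppose that $h\ge1$, $H$ is full and all $H_j$ are invertible. Let $\xi$ be either $t_j$ or $\ell(q_j)$, where $0\ne\ell\in P^*$. For generic $b$, $\xi$ takes distinct values at the $N$ solutions.*

PROOF. Otherwise all $N$ values coincide, since $S_N$ is doubly transitive.

If $\xi=t_j$, the solutions lie in the variety obtained from $Y$ by fixing $t_j$. This replaces one factor $Z$ by a linear space. Bézout's inequality then allows at most $D^{h-1}$ isolated points, a contradiction.

If $\xi=\ell(q_j)$, the common value is a rational function of $b$. By (8) it is bounded by a multiple of $\|b\|$, so it is linear. Thus, for some $a_0,\dots,a_h\in P$,

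$$\ell(q_j)=\sum_{l=0}^h(H_lq_l+w_l-w_{l+1})(a_l)$$

on a dense subset of $Y$, and hence on the linear span of $Y$. This span is the whole ambient space, because the points $(v_t,0)$ and $(0,w)$ of $Z$ span $P\times P^*$. The coefficients of the $w_l$ show that all $a_l$ are equal. The coefficient of any $q_l$ with $l\ne j$ then shows that they vanish. So $\ell=0$, a contradiction. $\square$

3.3. *Attaining the bound.* The next lemma lets us combine permutations found at different special values of an auxiliary parameter.

LEMMA 7. *Consider a square polynomial system with parameters $(\theta,b)$ and coefficients in a countable field $K_0$. Suppose it always has at most $N$ regular solutions, and has $N$ at $(\theta^*,b^*)$. For $\theta$ in a small ball $\mathcal B$ around $\theta^*$, label the solutions at $b^*$ by continuity, and let $\Gamma(\theta)\subset S_N$ be the monodromy group in $b$.*

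*Then $\Gamma(\theta)$ is the same group $\Gamma$ for all $\theta\in\mathcal B$ generic over $K_0$, and $\Gamma(\theta)\subset\Gamma$ for every $\theta\in\mathcal B$. If $\Gamma=S_N$, then every generic $\theta$, in $\mathcal B$ or not, gives $N$ regular solutions for generic $b$ and monodromy group $S_N$.*

PROOF. The group $\Gamma(\theta)$ is generated by finitely many loops. By compactness and the implicit function theorem, these loops induce the same permutations at nearby parameters. Thus $\Gamma(\theta)\subset\Gamma(\theta')$ for $\theta'$ near $\theta$.

Any two generic points are related by an automorphism of $\mathbb C$ fixing $K_0$. They therefore have the same generic number of regular solutions, and Galois groups of the same order. It follows that $\Gamma(\theta)$ is locally constant on the generic points of $\mathcal B$. These form the complement of countably many complex hypersurfaces, which is dense and connected. All claims follow. $\square$

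The first paragraph of the proof also shows that fullness is an open condition on $H$.

Let $\mathcal H$ be the linear space of Hankel forms with $m_0=0$. A generic member is invertible, as the example with $m_d=1$ and all other moments zero shows.

LEMMA 8. *Let $A\in\mathcal H$ be generic. For $\eta\in P^*$, consider the equations*

$$(\eta-\beta Av_t)(v_t)=(\eta-\beta Av_t)(\dot v_t)=0\tag{9}$$

*in $(\beta,t)$. There are a hyperplane $\Pi$ and an irreducible hypersurface $\Delta$ in $P^*$ such that:*

- *For $\eta\notin\Pi\cup\Delta$ there are $D$ regular solutions.*
- *The monodromy group is $S_D$, and a small loop around a general point of $\Delta$ gives a transposition.*
- *No nonzero translation preserves $\Delta$.*

PROOF. The polynomial $U(t)=(Av_t)(v_t)$ is generic of degree $2d-1$, so its roots are simple. With $p(t)=\eta(v_t)$, equations (9) become $p=\beta U$ and $2p'=\beta U'$. Their solutions correspond bijectively to the roots of

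$$R(t)=2p'U-pU'=\eta(\gamma(t)),\qquad\gamma(t)=2U(t)\dot v_t-U'(t)v_t.$$

At a solution, the Jacobian determinant of $(p-\beta U,\,2p'-\beta U')$ equals $-R'(t)$.

The vector $\gamma(t)\in P$ never vanishes. It has degree $D$ in $t$, and its leading coefficient is a nonzero constant polynomial. Its values span $P$: if $R\equiv0$, then $p^2/U$ is constant, which forces $p=0$. Also,

$$\gamma'(t)=2U\ddot v_t+U'\dot v_t-U''v_t.$$

Since $v_t,\dot v_t,\ddot v_t$ are independent and $U,U'$ have no common root, $\gamma(t)$ and $\gamma'(t)$ are independent for every $t\in\mathbb C$.

Let $U(a)=0$, so that $\gamma(a)$ is proportional to $v_a$. For $t\ne a$, the polynomial $\gamma(t)$ vanishes at $x=t$ and is not proportional to $v_a$. Nor is the leading coefficient of $\gamma$. Thus $[v_a]$ has a single preimage under $[\gamma]:\mathbb P^1\to\mathbb P(P)$, and the map is an immersion there. Consequently $[\gamma]$ is birational onto a curve of degree $D$ lying in no hyperplane.

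We use two classical facts about such a curve in $\mathbb P^d$, $d\ge2$. First, its hyperplane sections have monodromy group $S_D$ [1, Chapter III, Section 1]. Second, its tangent hyperplanes form an irreducible hypersurface, whose affine cone we call $\Delta$. A general $\eta\in\Delta$ has one ordinary tangency, at some $\gamma(t)$, and meets the curve transversally elsewhere. By biduality, the tangent space of $\Delta$ at $\eta$ is the annihilator of $\gamma(t)$ [9, Chapter 1].

With $\Pi=\{\eta:\eta(1)=0\}$, these facts give the first two claims. If $\Delta+\zeta=\Delta$, then $\Delta+\mathbb C\zeta=\Delta$, because $\Delta$ is a cone. So $\zeta$ lies in every tangent space of $\Delta$. It therefore annihilates all $\gamma(t)$, and $\zeta=0$. $\square$

PROPOSITION 9. *For every $h\ge0$, a generic $H\in\mathcal H^{h+1}$ is full.*

PROOF. We use induction on $h$. The case $h=0$ is an invertible linear system. By Lemma 7, for each $h\ge1$ it suffices to find one full tuple in $\mathcal H^{h+1}$. Start with a generic tuple $H$.

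For $h=1$, multiply $(H_1,b_1)$ by a weight $\theta\ne0$. System (7) becomes

$$\rho_0+\theta\rho_1=0,\qquad\rho_1(v_{t_1})=\rho_1(\dot v_{t_1})=0.$$

At $\theta=0$, this fixes $q_0$ and leaves (9) with $\eta=b_1-H_1q_0$. Lemmas 7 and 8 show that $(H_0,\theta H_1)$ is full for generic $\theta$.

For $h\ge2$, multiply $(H_0,b_0)$ by $\theta_1$ and $(H_h,b_h)$ by $\theta_2$. When $\theta_1\theta_2\ne0$, invertible row operations turn (7) into

$$\begin{aligned}
&\theta_1\rho_0+\rho_1+\dots+\rho_{h-1}+\theta_2\rho_h=0,\\
&\rho_0\ \text{annihilates}\ v_{t_1},\dot v_{t_1},\\
&\rho_j+\dots+\rho_{h-1}+\theta_2\rho_h\ \text{annihilates}\ v_{t_j},\dot v_{t_j}\qquad(1<j<h),\\
&\rho_h\ \text{annihilates}\ v_{t_h},\dot v_{t_h}.
\end{aligned}\tag{10}$$

This system is defined for all $\theta=(\theta_1,\theta_2)$. Regular solutions persist under perturbation, so it never has more than $N$ of them. We examine three specializations.

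*Both weights zero.* The pieces $q_1,\dots,q_{h-1}$ solve (7) with $h-2$ knots. Given them, the first and last knots solve separate copies of (9), with $\eta=b_0-H_0q_1$ and $\eta=b_h-H_hq_{h-1}$, and with $\beta=-\beta_1$ and $\beta=\beta_h$. The Jacobian is block triangular. For generic $b$ there are therefore $D^{h-2}\cdot D\cdot D=N$ regular solutions.

Apply Lemma 7 at $\theta^*=(0,0)$, and let $\Gamma$ be the resulting group. Label a solution $(\sigma,\alpha,\omega)$ according to its middle part, first knot and last knot. A *row* is a set of $D$ solutions with the same $(\sigma,\alpha)$.

*Only the last weight zero.* Take $\theta_2=0$ and $\theta_1$ small, rational and nonzero. The first three lines of (10) are equivalent to (7) for $(\theta_1H_0,H_1,\dots,H_{h-1})$. This tuple is generic, hence full. By continuity its solutions correspond to the rows. So $\Gamma(\theta_1,0)$ permutes the rows in every possible way.

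Now fix generic $b_0,\dots,b_{h-1}$ and vary $b_h$. Row $\nu$ solves (9) with $\eta=b_h-\zeta_\nu$, where $\zeta_\nu$ is the value of $H_hq_{h-1}$ on that row. By Lemma 6 the $\zeta_\nu$ are distinct. By Lemma 8 the irreducible hypersurfaces $\Delta+\zeta_\nu$ are then distinct, and none is an affine hyperplane. A small loop around a general point of $\Delta+\zeta_\nu$ thus exchanges two solutions in row $\nu$ and fixes all other solutions. Loops in $b_h$ induce $S_D$ on that row. Conjugating by them, we find that $\Gamma$ contains every transposition within a row.

*Only the first weight zero.* The same argument, with left and right exchanged, shows that $\Gamma$ contains a transposition of $(\sigma,\alpha,\omega)$ and $(\sigma,\alpha',\omega)$ with $\alpha\ne\alpha'$. These solutions lie in different rows.

Form the graph whose edges are the transpositions in $\Gamma$. Every row is connected, and some edge joins two rows. Conjugating that edge by $\Gamma(\theta_1,0)$ gives an edge between any two rows. The graph is connected, so $\Gamma=S_N$. Hence $(\theta_1H_0,H_1,\dots,H_{h-1},\theta_2H_h)$ is full for generic $\theta$. $\square$

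3.4. *Return to real data.*

PROOF OF THEOREM 3. Fix a pattern, with group sizes $n_j=|I_j|\ge2d$. We first show that the tuple (6) is full for generic $\mathbf x$.

Take a full tuple from Proposition 9. Change the zeroth moment of $H_j$ from $0$ to $\delta n_j$. For small $\delta\ne0$ the tuple remains full. Dividing all forms by $\delta$ also preserves fullness, and the zeroth moments are now $n_j$. By Newton's identities, any $2d$ complex numbers are the first $2d$ power sums of some $n_j$ complex numbers. So this full tuple has the form (6) for a complex design. Lemma 7, with $\theta=\mathbf x$, shows that every generic design is full, including every generic real design. For a real design the $H_j$ are positive definite.

(a) The map $\mathbf y\mapsto b$ is an affine surjection defined over $K_0=\mathbb Q(\mathbf x,\lambda)$. Thus $b$ is generic over $K_0$, and $K$ is a purely transcendental extension of $K_0(b)$. With $b$ regarded as indeterminate, the Galois group over $K_0(b)$ contains the one over $\mathbb C(b)$. It is therefore $S_N$, and it remains $S_N$ over $K$.

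By Lemma 5 the minimizer is one of the $N$ solutions. By Lemma 6, $\xi$ separates them. So $\xi$ has $N$ conjugates and the same stabilizer as the whole solution. This proves (a).

(b) Let $K_1=\mathbb Q(\mathbf x,\mathbf y)$ and regard $\lambda$ as an indeterminate. For a fixed pattern, the argument for (a) gives a minimal polynomial $\Phi(\lambda,T)$ of $\xi$ over $K_1(\lambda)$, of degree $N$ and with group $S_N$. We claim that $\Phi$ is irreducible over $\mathbb C(\lambda)$.

Its group over $\mathbb C(\lambda)$ equals its group over $\overline{K_1}(\lambda)$, which is normal in $S_N$. A nontrivial normal subgroup of $S_N$ is transitive. So suppose that this group is trivial. A solution $z(\lambda)\in Y$ is then rational in $\lambda$. By (8) it is affine, say $z(\lambda)=z_0+\lambda z_1$. Here $z_1\in Y$, because $Y$ is a closed cone, and $\Lambda z_1=-e$.

The vectors $u_j(\lambda)=\beta_j(\lambda)v_{t_j(\lambda)}$ lie in a space of dimension at most two. Any three distinct $v_t$ are independent, so each $t_j$ is constant. The $u_j$ component of $z_1$ is thus $\beta_j'v_{t_j}$, and its $w_j$ component annihilates $v_{t_j}$.

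Some $\beta_j'$ is nonzero. Otherwise all pieces of $z_1$ equal one polynomial $q$. Summing the components of $\Lambda z_1=-e$ gives $(\sum_lH_l)q=0$, so $q=0$. Then $w_j=-\sum_{l\ge j}e_l$, and $w_j(v_{t_j})=-s_j\ne0$, which is impossible.

By (8), $Y\cap\Lambda^{-1}(-e)$ is a bounded complex affine variety, hence finite. It is defined over $\mathbb Q(\mathbf x)$, so a knot with $\beta_j'\ne0$ is algebraic over $\mathbb Q(\mathbf x)$. On the other hand, for a value of $\lambda$ transcendental over $K_1$, the vector $b=\Lambda z(\lambda)$ has transcendence degree $k(h+1)=\dim Y$ over $\mathbb Q(\mathbf x)$. So $z(\lambda)$ is a generic point of $Y$, and its knots are transcendental over $\mathbb Q(\mathbf x)$. This contradiction proves the claim.

There are finitely many patterns. One of them occurs at infinitely many $\lambda$ in the given interval that are transcendental over $K_1$. At these values $Q$ and the corresponding $\Phi$ have a common root. Their resultant in $T$ vanishes identically, so $\Phi$ divides $Q$ in $\mathbb C(\lambda)[T]$.

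(c) Take an equally spaced design. Applying Lemma 1 to $k+2$ consecutive points gives a vector in $W$ supported on those points. After scaling, its inner product with $\phi(t)$ has absolute value less than one except at a single point. That point is not a design point, the value there is one, and the second derivative is negative. The function is supported on $k+1\le2k-2$ design intervals.

Add $h$ translates of this vector, spaced $2k-2$ indices apart, with exactly $2k-2$ design points to the left of the first peak. The assumption on $n$ leaves at least $2k-2$ to the right of the last. Call the sum $\mathbf r$ and the peaks $t_1,\dots,t_h$. The supports of the translated functions have disjoint interiors. So $f=\sum_j\psi_{t_j}$ is $h$-separated and satisfies (2) for $\mathbf y=f(\mathbf x)+\mathbf r$ and $\lambda=1$.

The Hessian of (1) in $(q,\beta,t)$ is the Gram matrix of the derivatives of $f(\mathbf x)$, plus the positive diagonal entries $-c''(t_j)$ in the knot coordinates. For fixed knots, $(q,\beta)\mapsto f(\mathbf x)$ is injective, so the Hessian is positive definite. The stationary point therefore persists for nearby $(\mathbf x,\mathbf y,\lambda)$, with $c(t_j)=\lambda$ and $c'(t_j)=0$. The function $c$ changes little, both uniformly and in $C^2$ near the knots. Hence $|c|<\lambda$ away from the knots, and (2) and (3) give optimality and uniqueness. $\square$

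PROOF OF COROLLARY 4. Here $N\ge5$. Enlarge each step to a splitting field. The Galois group of a step is then solvable or has order at most $(N-1)!$.

Suppose that the group of the minimal polynomial of $\xi$ contains $A_N$ before a step. The step replaces it by a normal subgroup, which either contains $A_N$ or is trivial. In the second case, the group of the step would have $A_N$ or $S_N$ as a quotient. This is impossible, since both are nonsolvable and have order greater than $(N-1)!$. So the polynomial remains irreducible throughout. $\square$

3.5. *Computational considerations.* Corollary 4 applies to any algorithm that starts from $\mathbf x,\mathbf y,\lambda$ and rational constants, and uses arithmetic, comparisons, radicals and exact univariate root finding. Whatever its running time, it must solve an equation of degree at least $N$. By Theorem 3(a), one equation of degree $N$ is enough once the pattern is known. By Theorem 3(c), the degree

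$$(3k-5)^{\lfloor n/(2k-2)\rfloor-1}$$

occurs on a set of positive measure whenever $n\ge4k-4$.

For quadratic splines, twelve observations already allow the group $S_{16}$. With $n=100$, the sample size used in [17, Section 4.2], the degree can be $4^{24}$. For cubic splines, a single separated knot gives $S_7$.

**4. Approximate paths.** Call $(f_\lambda)_{\lambda>0}$ an *$\varepsilon$-path* if $F_\lambda(f_\lambda)\le\min F_\lambda+\varepsilon$ for all $\lambda$. Upper bounds of order $\varepsilon^{-1/2}$ for piecewise constant approximation are due to Mairal and Yu [13] and Giesen et al. [10], and [10] gives a matching worst-case example. Part (b) below is a version of those upper bounds. Part (a) shows that for splines this order is necessary for almost every response, even with linear pieces.

THEOREM 10. *Fix $k\ge3$, any design with $n\ge k+2$, and $\mathbf y$ as in Lemma 1. There are $C_1,C_2>0$, depending on $k$ and the data, such that for all small $\varepsilon$:*

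(a) *The functions on any $\varepsilon$-path span a space of dimension at least $C_1\varepsilon^{-1/2}$. In particular, a piecewise linear $\varepsilon$-path has at least $\frac12C_1\varepsilon^{-1/2}$ pieces, under any parametrization and even if jumps are allowed.*

(b) *There is a piecewise constant $\varepsilon$-path with at most $C_2\varepsilon^{-1/2}$ pieces.*

(c) *There is an $\varepsilon$-path with at most $C_2\varepsilon^{-1/4}$ pieces, on each of which the knots and coefficients are affine in $\lambda$.*

PROOF. (a) Fix a compact interval $I\subset(\lambda_1,\lambda_0)$ of positive length. On it, $\beta(\lambda)\ge\beta_*>0$ and $\|\phi(t(\lambda))\|$ is bounded away from zero. Let $\mu$ be the measure of $f_\lambda$ for some $\lambda\in I$. By (3) and (5),

$$\int(\tau-t(\lambda))^2\,d|\mu|(\tau)\le\frac\varepsilon\kappa,\qquad\Big\|\int\phi\,d\mu-\beta(\lambda)\phi(t(\lambda))\Big\|\le\sqrt{2\varepsilon}.$$

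Also, $\lambda\|\mu\|\le\frac12\|\mathbf y\|^2+\varepsilon$. The Cauchy–Schwarz inequality gives $\int|\tau-t(\lambda)|\,d|\mu|=O(\sqrt\varepsilon)$. Since $\phi$ is Lipschitz, the total signed mass of $\mu$ is $\beta(\lambda)+O(\sqrt\varepsilon)$, uniformly on $I$.

Let $E_\lambda$ be the interval of radius $\sqrt{4\varepsilon/(\kappa\beta_*)}$ around $t(\lambda)$. For small $\varepsilon$,

$$|\mu|(E_\lambda^c)\le\beta_*/4,\qquad\mu(E_\lambda)>\beta_*/2.$$

The knot sweeps out an interval of positive length. We can therefore choose at least $C_1\varepsilon^{-1/2}$ values of $\lambda$ whose intervals $E_\lambda$ are disjoint. The matrix of masses that the corresponding measures assign to these intervals is strictly diagonally dominant. So the measures, and hence the functions, are linearly independent. A linear piece spans at most two dimensions.

(b) The optimal penalty $J(\lambda)=\|\hat\mu_\lambda\|$ is nonincreasing, and is bounded by the penalty of any interpolant. Optimality at $\lambda'$ gives

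$$F_\lambda(\hat f_{\lambda'})-F_\lambda(\hat f_\lambda)\le(\lambda-\lambda')(J(\lambda')-J(\lambda)).$$

Divide $(0,\lambda_0]$ into $O(M)$ intervals on each of which both $\lambda$ and $J$ vary by $O(1/M)$. Using one solution on each interval gives error $O(M^{-2})$. One further piece covers $\lambda>\lambda_0$.

(c) By Carathéodory's theorem there is always a minimizer with at most $n$ knots, all in $[x_1,x_n]$. By semialgebraic choice [19], its parameter vector $\vartheta(\lambda)=(q,\beta,t)$ can be taken semialgebraic on $(0,\lambda_0]$. It is bounded. After removing finitely many points, each counted as a piece, it is analytic and each $\beta_j$ has constant sign on each remaining interval.

Near an endpoint $a$ of such an interval, Puiseux expansion gives $\alpha>0$ such that $\vartheta$ is within $O(|\lambda-a|^\alpha)$ of its limit and $\vartheta''=O(|\lambda-a|^{\alpha-2})$. Interpolate linearly at distances from $a$ proportional to $(i/M)^{2/\alpha}$, $0\le i\le M$, and on a uniform grid away from the endpoints. This gives an approximation $\tilde\vartheta$ with $O(M)$ pieces and uniform error $O(M^{-2})$, and it preserves the signs of the $\beta_j$.

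At every active knot, $c(t_j)=s_j\lambda$ and $c'(t_j)=0$. Moreover, $c'$ is Lipschitz uniformly in $\lambda$. By (3), the objective error is at most

$$\frac12\|\tilde f(\mathbf x)-\hat f_\lambda(\mathbf x)\|^2+\sum_j|\tilde\beta_j|\,(\lambda-s_jc(\tilde t_j))=O(M^{-4}).\qquad\square$$

**5. Conclusion.** Exact piecewise linear path following for locally adaptive regression splines ends at order two. From order three on, and for almost all data, each knot of a separated fit multiplies the algebraic degree by $3k-5$. Apart from the single quartic case, the resulting equation cannot be reduced to radicals and equations of smaller degree. The piecewise linearity results of [17] for a fixed finite set of candidate knots are not affected.

Theorem 3 concerns exact computation and does not rule out fast numerical solution at a given $\lambda$. For whole paths, Theorem 10 supports updating the knot locations along with the coefficients, although part (c) is an existence statement and gives no running time.

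Two cases remain open. Theorem 3 holds for almost every design, and does not determine the degree for a prescribed design such as the equally spaced one. It also leaves out fits with fewer than $2k-2$ observations in some piece. Proposition 2 and Theorem 10 have neither restriction.
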